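\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\title{\LARGE \bf Exact Models and the Error Floor of Closed-Form Filters for Sampled-Data Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks whether a sampled-data observer can converge asymptotically, and not only practically, without an exact discrete-time model. We consider polynomial plants and all finite-dimensional observers with semialgebraic update laws. Along a bounded recurrent motion, we prove the following alternative. Either the estimated signal is an algebraic function of the current measurement and of signals that obey exact algebraic recurrences, or every such observer has asymptotic error at least $\kappa T^{q}$ for all small sampling periods $T$. The constants $\kappa>0$ and $q$ depend on the observer's structure but not on its tuning. For periodic motions the criterion is exact if the observer may be initialized on the motion. The lower bound is then established for every unmeasured polynomial signal of the van der Pol oscillator, and of almost every polynomial plant of dimension and degree at least two, along every bounded motion that does not tend to an equilibrium. It also holds for typical motions approaching the Lorenz attractor. In the first two cases a positive error floor remains, for all small $T$ and for almost every $T$, when the observer may also use exponentials, logarithms and trigonometric functions on bounded intervals.
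\end{abstract}

\section{Introduction}

Observers for continuous-time plants usually run on digital computers, and the map that carries the state from one sample to the next is rarely known in closed form. The standard remedy is to design on an approximate model. Ne\v{s}i\'c, Teel and Kokotovi\'c \cite{NTK} developed this approach for stabilization, and Arcak and Ne\v{s}i\'c \cite{AN} for observers. It yields \emph{practical} convergence: the error approaches a ball whose radius shrinks with the sampling period. Abbaszadeh and Marquez \cite{AM} give an LMI design for Lipschitz systems in this setting. They obtain asymptotic convergence with the exact model and practical convergence with the Euler model, and they propose higher-order models as the next step. See \cite{BA,Man,SSLM} for other work on approximate models. Asymptotic convergence is obtained in \cite{MG,KK}, where the observer evaluates the exact model or solves a differential equation between samples.

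These results bound the error of particular designs from above. They leave open whether the residual error can be avoided by a better design. The lack of a closed-form model does not settle this, because an observer also receives exact samples of the true flow. It might combine past samples, adapt its gains, or identify and cancel its own discretization error.

We show that for polynomial plants and finite-dimensional closed-form observers this is possible only in special situations. The contributions are as follows.

\begin{enumerate}
\item For an arbitrary polynomial plant, we count the algebraic relations among consecutive samples that hold for all sampling periods. Up to a bounded term, they are accounted for by static relations and by signals that have exact algebraic models of their own (Theorem 1).
\item Along a bounded recurrent motion, a signal that is not algebraic in those signals and the current measurement cannot be estimated by a semialgebraic observer with error below a fixed power of $T$. For periodic motions and a suitably initialized observer, the converse holds (Theorem 2). This is an internal model principle, in the spirit of \cite{FW}, for sampled-data estimation.
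\item There are no nonconstant signals with exact algebraic models in generic polynomial plants of dimension and degree at least two, in the van der Pol oscillator, or on weakly mixing attractors (Theorem 3).
\item For generic plants and the van der Pol oscillator, elementary functions do not remove the error floor on bounded motions that do not tend to an equilibrium, for small or for almost every $T$ (Theorem 4). Small inputs near a controllable equilibrium have the same effect (Corollary 2).
\end{enumerate}

Transcendence degrees were applied to discrete-time systems by Fliess \cite{Fl}. The proof of Theorem 1 is modelled on two ideas from ergodic theory: the description of the zero-entropy factor by the remote past \cite{RS}, and the study of arithmetic progressions through product systems \cite{Fu}. The closest mathematical work is that of Jaoui, who related weak mixing to the absence of first integrals on products \cite{J1} and proved that generic polynomial vector fields are strongly minimal \cite{J2}. We use the idea of the first result and the statement of the second. The treatment of elementary functions adapts the differential-form argument of Ax \cite{Ax}; compare \cite{PS}.

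Section 2 defines the observers and their error floor. Section 3 counts relations among samples, and Section 4 turns this count into error bounds. Section 5 identifies plants without exact models. Section 6 treats elementary observers and inputs, and closes with an example and a discussion of higher-order models.

\section{Filtering Framework}

We consider the plant
\begin{equation}\label{plant}
\dot x=f(x),\qquad y_k=h(x(kT)),\qquad z_k=g(x(kT)),
\end{equation}
where $x\in\R^n$, the measurement is $y\in\R^p$, the signal to be estimated is $z\in\R$, and $f,h,g$ are polynomial. There is no noise and no model uncertainty. An observer is a recursion
\begin{equation}\label{obs}
\eta_{k+1}=G(\eta_k,y_k),\qquad \hat z_k=H(\eta_k,y_k),\qquad \eta_k\in\R^\nu .
\end{equation}
It is \emph{algebraic} if the graphs of $G$ and $H$ are semialgebraic. It is \emph{elementary} if they are \emph{elementary sets}, that is, first-order definable with real constants in $(\R,+,\cdot,<,\exp,\sin|_{[0,\pi]})$. The maps may be discontinuous or partially defined, and $\eta_k$ may be unbounded.

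Algebraic observers include designs based on Euler, Taylor, Runge--Kutta and multistep models, explicit or implicit, with boundedly many substeps. They include extended Kalman filters on such models, and moving horizon estimators with fixed horizon and polynomial cost. Any choice among several solutions must be made by a semialgebraic rule. Elementary observers also include recurrent networks with sigmoidal activations.

Fix a solution $x(\cdot)$ that is bounded on $[0,\infty)$. The \emph{error floor} of the observer is
\begin{equation}\label{floor}
\varepsilon(T)\triangleq\inf_{\eta_0}\ \limsup_{k\to\infty}|\hat z_k-z_k| ,
\end{equation}
where the infimum is over the initial states for which (\ref{obs}) is defined for all $k$. The state $\eta$ may contain a counter, as well as constant components holding $T$, gains and weights. Thus (\ref{floor}) allows all of these to be tuned for each $T$, with full knowledge of the trajectory.

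The real constants in the definitions of $G$ and $H$ can also be moved into $\eta$, and this can only lower $\varepsilon$. There are countably many formulas without real constants. Hence, \emph{to prove $\varepsilon(T)>0$ for all observers, it suffices to treat countably many.}

We use two known facts. Here $\R_{\rm an,exp}$ is the real field with $\exp$ and all analytic functions restricted to compact boxes.

\begin{itemize}
\item[(F1)] The semialgebraic sets, the elementary sets and the sets definable in $\R_{\rm an,exp}$ each form an o-minimal structure \cite{DM}. In such a structure, taking images or closures does not increase dimension. The members of a definable family have a bounded number of connected components. If a definable set $B\subset\R^m\times\R$ has empty interior, so do all but finitely many of its slices $B_T\subset\R^m$ \cite{vdD}. A semialgebraic set has the same dimension as its Zariski closure.
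\item[(F2)] The structure of elementary sets is model complete. This follows from \cite{vdD88} and \cite[Theorem B]{DS}, extending \cite{Wi}. Consequently, every elementary set is a coordinate projection of a set
\[
\{a\in\R^m:\ P(a,e^{a},\cos a,\sin a)=0\},
\]
where $P$ is a real polynomial and the functions act componentwise.
\end{itemize}

A solution $\xi:\R\to\R^n$ is a \emph{limit solution} of $x$ if $x(t_i)\to\xi(0)$ for some $t_i\to\infty$. We call $x$ \emph{recurrent} if it is one of its own limit solutions. For a limit solution $\xi$, let
\[
\Sigma_T\triangleq\{s\in\R:\ \xi(s)\text{ is a subsequential limit of }x(kT)\}.
\]

\emph{\textbf{Lemma 1.} For every $T>0$, the set $\Sigma_T$ contains a progression $s_0+T\mathbb Z$. For almost every $T$ it equals $\R$. If $\xi$ has period $\tau$, it equals $\R$ whenever $T/\tau$ is irrational.}\\

\textbf{Proof:} Choose integers $k_i$ with $k_iT-t_i\in[0,T)$. Every subsequential limit $s_0$ of these numbers satisfies $s_0+T\mathbb Z\subset\Sigma_T$. We may assume $t_{i+1}\ge t_i+1$. By Weyl's metric theorem \cite{KN}, the sequence $t_i/T$ is then equidistributed modulo one for almost every $T$, and every $s_0\in[0,T]$ occurs. The last claim holds because $\Sigma_T$ is closed and $\tau$-periodic. $\triangle$

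\section{Signals With Exact Discrete-Time Models}

Let $\xi$ be any solution of $\dot x=f(x)$ on an open interval, and let $V\subset\R^n$ be the Zariski closure of its orbit. Let $K=\R(\xi)$ be the field of rational functions of the state along $\xi$. We call its elements \emph{signals}. They are real meromorphic functions of time, so $\R$ is algebraically closed in $K$ and $V$ is absolutely irreducible. The field $K$ carries the derivation $\delta=d/dt$.

Treat $T$ as an indeterminate and put $\Omega=K((T))$. The Lie--Taylor series $\sigma=\exp(T\delta)$ is an automorphism of $\Omega$ that fixes $T$. For a signal, or a tuple of signals, $a$, write
\begin{equation}\label{shift}
a^{[j]}\triangleq\sigma^ja=\sum_{l\ge0}\frac{(jT)^l}{l!}\,\delta^la,\qquad
d_N(a)\triangleq\trdeg_{\R}\R\big(a^{[0]},\dots,a^{[N-1]}\big).
\end{equation}
By analyticity, a polynomial relation holds among the $a^{[j]}$ in $\Omega$ if and only if it holds among the functions $a(t+jT)$ identically in $(t,T)$.

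We say that a signal $c$ \emph{has an exact model} if, for some nonzero polynomial $P$,
\begin{equation}\label{exact}
P\big(c(t),c(t+T),\dots,c(t+mT)\big)\equiv0 .
\end{equation}
Let $K_0$ be the set of these signals. Taking $m$ minimal and applying $\sigma$ shows that $c\in K_0$ if and only if $d_N(c)$ is bounded.\\

\emph{\textbf{Remark 1.}} Allowing the coefficients of $P$ to depend on $T$ gives nothing more. Suppose $\xi$ is defined on $\R$ and $c$ satisfies some algebraic recurrence for each of uncountably many $T$. Uncountably many of these recurrences use the same monomials $m_1,\dots,m_r$. Evaluate these monomials on $r$ disjoint blocks of consecutive samples. The determinant of the resulting matrix is a nonzero polynomial in the samples. It vanishes for those $T$, and therefore identically.\\

\emph{\textbf{Theorem 1.} The set $K_0$ is a subfield of $K$. For every finite tuple $a$ of signals, with $r=\trdeg_{K_0}K_0(a)$,}
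\begin{equation}\label{count}
Nr\le d_N(a)\le Nr+O(1)\qquad(N\to\infty).
\end{equation}

\textbf{Proof:} Let $\partial=\partial/\partial T$. Its field of constants in $\Omega$ is $K$. We use the following standard fact.
\begin{equation}\label{disj}
\begin{gathered}
\text{A subfield $L\subset\Omega$ with $\partial L\subset L$}\\
\text{is linearly disjoint from $K$ over $L\cap K$.}
\end{gathered}
\end{equation}
Indeed, suppose elements $b_i\in K$ are linearly dependent over $L$. Take a shortest relation $\sum\lambda_ib_i=0$ with one $\lambda_i$ equal to $1$. Applying $\partial$ gives a shorter relation, so all $\partial\lambda_i$ vanish and $\lambda_i\in L\cap K$.

For $k\ge1$, let $L_k$ be the algebraic closure in $\Omega$ of the field generated by all $\sigma^jK$ with $j\ge k$. Since $\partial a^{[j]}=j(\delta a)^{[j]}$, it is stable under $\partial$. Also $\sigma L_k=L_{k+1}$. Define
\[
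K'\triangleq K\cap L_1 .
\]
The substitution $T\mapsto kT$ is an automorphism of $\Omega$. It fixes $K$ and sends $a^{[j]}$ to $a^{[jk]}$, so it maps $L_1$ into $L_k$. Hence $K'\subset L_k$ for every $k$, and therefore
\begin{equation}\label{remote}
\sigma^jK'\subset L_k\qquad\text{for all }j\ge0,\ k\ge1 .
\end{equation}

Let $b$ be a tuple of signals that is algebraically independent over $K'$, and let $|b|$ be its length. By (\ref{disj}), $b$ is algebraically independent over $L_1$. So $b^{[j]}$ is algebraically independent over $L_{j+1}$. That field contains all later shifts of $b$ and, by (\ref{remote}), all $\sigma^iK'$ with $i\ge0$. Thus, for every finite tuple $c$ in $K'$,
\begin{equation}\label{add}
d_N(b,c)=N|b|+d_N(c).
\end{equation}

Now let $c$ be a transcendence basis of $K'$ over $\R$, and $b$ one of $K$ over $K'$. The increment $d_{N+1}(b,c)-d_N(b,c)$ is the transcendence degree of $(b,c)$ over its shifts of orders $1,\dots,N$. As $c$ lies in $L_1$, it is algebraic over these shifts for large $N$, and the increment is then $|b|$. By (\ref{add}), $d_N(c)$ is eventually constant. Hence $K'\subset K_0$.

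Conversely, $K'$ is algebraically closed in $K$. A signal outside $K'$ is therefore transcendental over $K'$, and has $d_N=N$ by (\ref{add}). So $K_0=K'$.

Finally, given $a$, choose a subtuple $b$ that is a transcendence basis of $K_0(a)$ over $K_0$. Then $a$ is algebraic over $\R(b,c)$, so $d_N(b)\le d_N(a)\le d_N(b,c)$. Together with (\ref{add}), this gives (\ref{count}). $\triangle$

\section{Algebraic Observers for Sampled-Data Systems}

In this section $K$ and $K_0$ belong to a limit solution $\xi$ of $x$. We write $y=h(\xi)$ and $z=g(\xi)$ for the corresponding signals.\\

\emph{\textbf{Theorem 2.} Let $x$ be a bounded solution of (\ref{plant}), and let $\xi$ be a limit solution whose Zariski closure $V$ contains $x$. (This holds if $x=\xi$ is recurrent, or if $V=\R^n$.) If $z$ is transcendental over $K_0(y)$, then:}
\begin{itemize}
\item[(i)] \emph{For every algebraic observer there are $\kappa,T_0>0$ and an integer $q\ge0$ such that}
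\[
\varepsilon(T)\ge\kappa T^q\qquad\text{for all }0<T\le T_0 .
\]
\item[(ii)] \emph{For all $T>0$ outside a null set, every algebraic observer has $\varepsilon(T)>0$. If $\xi$ is periodic, the exceptional set is countable.}
\end{itemize}
\emph{If instead $z$ is algebraic over $K_0(y)$ and $x=\xi$ is periodic, then:}
\begin{itemize}
\item[(iii)] \emph{Some algebraic observer has $\varepsilon(T)=0$ for all sufficiently small $T$.}
\end{itemize}

\textbf{Proof:} Suppose $z$ is transcendental over $K_0(y)$. By Theorem 1, $d_N(y,z)-d_N(y)=N+O(1)$. Fix $N$ such that
\begin{equation}\label{gap}
d_N(y,z)>d_N(y)+\nu .
\end{equation}
Let $Y\subset\R^{pN}$ be the zero set of all polynomial relations among $y^{[0]},\dots,y^{[N-1]}$. Then $\dim Y\le d_N(y)$. The Taylor coefficients in $T$ of such a relation are polynomials in the state that vanish on $V$. Since $x$ is analytic and lies in $V$, every measured window $(y_k,\dots,y_{k+N-1})$ lies in $Y$, for every $T$.

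Let $S$ be the set of windows $(y_j,\hat z_j)_{0\le j<N}$ that (\ref{obs}) produces from any state in $\R^\nu$ and any measurement window in $Y$. It is semialgebraic, it does not depend on $T$, and $\dim S\le\nu+d_N(y)$. By (\ref{gap}), some polynomial $Q$ vanishes on $S$ but is not a relation among the $(y^{[j]},z^{[j]})$. Hence the analytic function
\[
\Psi(s,T)\triangleq Q\Big(\big(y(s+jT),\,z(s+jT)\big)_{0\le j<N}\Big)
\]
is not identically zero on $\R^2$.

The true windows $(y_{k+j},z_{k+j})_{0\le j<N}$ lie in a bounded box that is independent of $k$ and $T$. Let $\Lambda>0$ be a Lipschitz constant of $Q$, in the maximum norm, on this box enlarged by $1$. If $s\in\Sigma_T$, then $Q$ tends to $\Psi(s,T)$ along a subsequence of true windows. On every estimated window it vanishes. Therefore
\begin{equation}\label{basic}
\varepsilon(T)\ge\min\{1,\ |\Psi(s,T)|/\Lambda\}\qquad(s\in\Sigma_T).
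\end{equation}

Write $\Psi(s,T)=T^q(\psi(s)+O(T))$ with $\psi\not\equiv0$, and take a nondegenerate compact interval on which $\psi$ has no zero. For small $T$ this interval meets $\Sigma_T$, by Lemma 1. This proves (i). The set of $T$ with $\Psi(\cdot,T)\equiv0$ is discrete. Since only countably many observers need to be treated, (\ref{basic}) and Lemma 1 give (ii).

For (iii), let $\tau$ be the period, and let $z$ be algebraic over $\R(y,c_1,\dots,c_r)$ with nonconstant $c_i\in K_0$. For each $c=c_i$, take a relation (\ref{exact}) with $m$ minimal. The leading coefficient of $P$ in its last variable is nonzero in $\Omega$. So, for each small $T>0$, it is a nonzero meromorphic function of $t$. Except at finitely many $t\in[0,\tau]$, all the values $c(t+jT)$, $0\le j\le m$, are then finite, and $c(t+mT)$ is the $\iota(t,T)$-th real root of the nonzero polynomial
\[
P\big(c(t),\dots,c(t+(m-1)T),\ \cdot\ \big).
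\]
The index $\iota$ is definable in $\R_{\rm an,exp}$. By (F1), $[0,\tau]$ splits into points and open intervals on which $\iota$ is defined and constant, and their number is bounded independently of small $T$.

The observer keeps the phase $kT$ modulo $\tau$ as a point on the unit circle and advances it by a stored rotation. It stores the breakpoints, the indices, and the value of $c(t+mT)$ at each breakpoint, with $0$ in place of a pole. From $m$ consecutive samples of $c$ it then obtains the next one exactly. In the same way it selects $z_k$ among the roots of its equation over $\R(y,c_1,\dots,c_r)$. These operations are semialgebraic and use a fixed number of states. $\triangle$\\

\emph{\textbf{Remark 2.}} The observer in (iii) is initialized on the motion. It shows that the criterion is exact for the quantity (\ref{floor}); it is not a design for unknown initial states. The lower bounds apply, in particular, to all designs for unknown initial states. They also exclude any $H_\infty$ estimate that makes the disturbance-free error square summable.

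\section{Systems Without Exact Discrete-Time Models}

The vector field $f$ is \emph{strongly minimal} if it has the following property. Whenever $k\supset\C$ is a differential field whose derivation vanishes on $\C$, and $x$ solves $\dot x=f(x)$ in a differential extension of $k$,
\begin{equation}\label{sm}
\trdeg_k k(x)\in\{0,n\}.
\end{equation}
Jaoui \cite{J2} proved that, for $n\ge2$ and $d\ge2$, a vector field of degree $d$ on $\C^n$ whose coefficients are algebraically independent over $\mathbb Q$ is strongly minimal. This covers Lebesgue almost every real vector field of that dimension and degree.\\

\emph{\textbf{Lemma 2.} Let $f$ be strongly minimal with $n\ge2$, and let $\lambda_1,\dots,\lambda_N$ be nonzero constants. Then the vector field $(\lambda_1f(x_1),\dots,\lambda_Nf(x_N))$ on $(\C^n)^N$ has no invariant algebraic hypersurface.}\\

\textbf{Proof:} The function field of an irreducible invariant hypersurface is a differential field of transcendence degree $nN-1$ over $\C$. Build it by adjoining $x_1,\dots,x_N$ in turn. Apply (\ref{sm}) at step $j$, with the derivation divided by $\lambda_j$. Each step adds $0$ or $n$, but $n$ does not divide $nN-1$. $\triangle$\\

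\emph{\textbf{Theorem 3.} We have $K_0=\R$ in each of the following cases.}
\begin{itemize}
\item[(a)] \emph{The field $f$ is strongly minimal, $n\ge2$, and $\xi$ is nonconstant. In this case $V=\R^n$ as well.}
\item[(b)] \emph{The closure of the orbit of $\xi$ is compact and is the support of a weakly mixing invariant probability measure $\rho$.}
\end{itemize}
\emph{Moreover, for every real $\mu\ne0$ the van der Pol system}
\begin{equation}\label{vdp}
\dot x=w-F(x),\qquad\dot w=-x,\qquad F(x)=\mu(x^3/3-x),
\end{equation}
\emph{is strongly minimal.}\\

\textbf{Proof:} Suppose $K_0\ne\R$. By Theorem 1, $d_N(\xi)<N\dim V$ for large $N$. Let $N\ge1$ be the largest integer with $d_N(\xi)=N\dim V$. Then $L=\R(\xi^{[1]},\dots,\xi^{[N]})$ is the function field of $V^N$, and $\partial$ acts on it as the vector field
\[
X=\big(f(x_1),\,2f(x_2),\,\dots,\,Nf(x_N)\big).
\]
If $L\cap K=\R$, then (\ref{disj}) gives $d_{N+1}(\xi)=(N+1)\dim V$, contrary to the choice of $N$. So $X$ has a nonconstant rational first integral on $V^N$. We exclude this in both cases.

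(a) Applying (\ref{sm}) with $k=\C$ gives $V=\R^n$. A nonconstant rational first integral would give an invariant hypersurface, contrary to Lemma 2.

(b) By ergodicity, $\rho$-almost every orbit is dense in the support. A polynomial that does not vanish identically on $V$ has isolated zeros along such an orbit. By invariance and Fubini's theorem, it is nonzero $\rho$-almost everywhere. Applying Fubini's theorem again gives the same statement for $V^N$ and $\rho^N$. The flow of $X$ is a product of weakly mixing flows, so it is ergodic for $\rho^N$. A rational first integral is therefore constant almost everywhere, and hence constant on $V^N$.

It remains to treat (\ref{vdp}). For $k=\C$, property (\ref{sm}) is the absence of invariant algebraic curves, proved by Odani \cite{Od}. For general $k$ we use Puiseux series, as in \cite{De}. Suppose $\trdeg_kk(x,w)=1$, where we may take $k$ algebraically closed. Then $x$ is transcendental over $k$, since otherwise $w=\dot x+F(x)$ would lie in $k$ too. Let $D$ be the derivation of the algebraic closure of $k(x)$ that extends that of $k$ and has $Dx=0$. Every conjugate of $w$ over $k(x)$ satisfies
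\begin{equation}\label{curve}
v\,w_x+Dw=-x,\qquad v\triangleq w-F(x).
\end{equation}

At a pole of order $e>0$ at a point $x=a\in k$, the term $vw_x$ would have a pole of order $2e+1$, and $Dw$ one of order at most $e+1$. This is impossible. So the sum of the conjugates of $w$ is a polynomial in $x$.

Expand a conjugate in descending fractional powers of $x$, and write $\deg$ for the top exponent. Here $D$ acts on the coefficients and does not raise degrees.

If $\deg w<3$, then $v$ begins with $-\mu x^3/3$. Let $\alpha x^e$ be the highest term of $w$ with $e\ne0$; it exists by (\ref{curve}). Then $\deg(vw_x)=e+2$ and $\deg Dw\le\max(e,0)$. So (\ref{curve}) forces $e=-1$ and $\alpha=-3/\mu$.

If $\deg w\ge3$, then (\ref{curve}) gives $\deg v\le1$. Thus $w_x$ begins with $\mu x^2$, and $Dw=Dv$ has degree at most $1$. Using (\ref{curve}) again gives first $\deg v\le-1$, and then $v=-1/(\mu x)+\cdots$.

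The coefficient of $x^{-1}$ in each conjugate is thus $-3/\mu$ or $-1/\mu$. These cannot sum to zero, so the sum of the conjugates is not a polynomial. This contradiction proves (\ref{sm}). $\triangle$\\

Call $z$ \emph{unmeasured} if the generic Jacobian rank of $(h,g)$ exceeds that of $h$. Equivalently, $g$ is transcendental over $\R(h)$. For $h(x)=Cx$ and linear $g$, this says that $g$ is not in the row space of $C$.\\

\emph{\textbf{Corollary 1.} Conclusions (i) and (ii) of Theorem 2 hold for every unmeasured $z$ in the following cases.}
\begin{itemize}
\item[(a)] \emph{The field $f$ is strongly minimal, $n\ge2$, and $x$ is bounded and does not converge to an equilibrium. This covers (\ref{vdp}) and almost every $f$ of degree $d\ge2$.}
\item[(b)] \emph{The plant is the Lorenz system with parameters $(10,28,8/3)$, and $x(0)$ lies in the basin of the physical measure of its attractor.}
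\end{itemize}

\textbf{Proof:} (a) A curve of equilibria would violate (\ref{sm}), so there are finitely many equilibria. The limit set of $x$ is connected, so it contains a nonconstant solution $\xi$. Apply Theorems 3 and 2.

(b) The physical measure $\rho$ exists, is nonatomic and is mixing \cite{Tu,LMP,ArM}. The limit set of $x$ contains the support of $\rho$. Let $\xi$ be a dense orbit in this support, so that $K_0=\R$. An invariant real algebraic curve is a finite union of orbits and cannot carry $\rho$. At these parameters there is no invariant algebraic surface \cite{LZ}. Hence $V=\R^3$, and Theorem 2 applies. $\triangle$

\section{Elementary Observers}

An elementary observer need not impose any polynomial relation on its windows. We therefore need a stronger form of independence. Write
\[
W(s,T)\triangleq\big(\xi(s),\xi(s+T),\dots,\xi(s+(N-1)T)\big)\in\R^M,\qquad M=nN .
\]

\emph{\textbf{Lemma 3.} Let $f$ be strongly minimal with $n\ge2$, let $\xi$ be a nonconstant solution on an open interval, and let $E\subset\R^M$ be an elementary set with empty interior. Then $W^{-1}(E)$ has empty interior.}\\

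\textbf{Proof:} By Theorems 1 and 3, the components $w_1,\dots,w_M$ of $W$ are algebraically independent over $\R$. Suppose that $W$ maps a nonempty open set into $E$.

\emph{Step 1: a relation among differentials.} By (F2), $E$ is the projection, onto the first $M$ coordinates, of a set $Z=\{P(a,e^a,\cos a,\sin a)=0\}$. The triples $(s,T,a)$ with $a\in Z$ lying over $W(s,T)$ form a real analytic set, and hence a countable union of analytic manifolds. By Sard's theorem, one of them projects submersively to the $(s,T)$-plane at some point. So $W$ has an analytic lift $a(s,T)\in Z$ on a connected open set $U$.

Put $(B,C,S)=(e^a,\cos a,\sin a)$ and $\Gamma=(a,B,C,S)$. Let $\mathcal V$ be the Zariski closure of $\Gamma(U)$. Its function field $L=\R(\Gamma)$ is a subfield of the field $\mathcal M$ of real meromorphic functions on $U$. The forms
\begin{equation}\label{forms}
\frac{dB_i}{B_i}-da_i,\qquad C_i\,dS_i-S_i\,dC_i-da_i
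\end{equation}
are closed on $\mathcal V$, because $C_i^2+S_i^2=1$ there. We claim that their span over $L$ meets the span of $dw_1,\dots,dw_M$ nontrivially.

If not, choose a point of $\Gamma(U)$ at which $\mathcal V$ is nonsingular and at which the forms (\ref{forms}), both alone and together with the $dw_j$, have their generic ranks. Near this point the forms (\ref{forms}) have the primitives $\log B_i-a_i$ and $\arg(C_i+\mathrm iS_i)-a_i$. By the constant rank theorem, their common level set through the point is a submanifold of $\mathcal V$ on which $dw$ has rank $M$. On this submanifold $(B,C,S)=(e^a,\cos a,\sin a)$ and $P=0$. Its projection lies in $E$ and has interior, a contradiction.

\emph{Step 2: constant coefficients.} Let $\omega_1,\dots,\omega_r$ be a maximal linearly independent subfamily of (\ref{forms}). In characteristic zero they remain independent as K\"ahler differentials of $\mathcal M$ over $\R$. Each $\omega_i$ is closed and vanishes on the derivations $\partial_s$ and $\partial_T$, so its Lie derivatives along them are zero. These Lie derivatives preserve the span of the $dw_j$, since $\partial_sw$ and $\partial_Tw$ are polynomials in $w$.

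Take a shortest nonzero combination $\omega=\sum\lambda_i\omega_i$ over $\mathcal M$ that lies in the span of the $dw_j$, with one $\lambda_i$ equal to $1$. Its Lie derivatives are shorter combinations of the same kind. Thus $\partial_s\lambda_i=\partial_T\lambda_i=0$, so $\lambda_i\in\R$. We obtain a closed form
\[
\omega=\sum_j\beta_j\,dw_j\ne0,\qquad\beta_j\in L,\qquad\omega(\partial_s)=0 .
\]
Every derivation $D$ of $L$ over $\R(w)$ has $\omega(D)=0$. Since $\omega$ is closed, its Lie derivative $\sum_j(D\beta_j)\,dw_j$ vanishes. Hence the $\beta_j$ are algebraic over $\R(w)$. So $\omega$ is a nonzero closed algebraic form on $\C^M$ that vanishes on the vector field $X=(f,\dots,f)$. In particular, it is invariant under the flow of $X$.

\emph{Step 3: the form is polynomial.} The branches of $\omega$ are holomorphic outside an algebraic hypersurface $\Delta$. By Lemma 2, no component of $\Delta$ is invariant under $X$. So, outside an algebraic set $\Delta'$ of codimension at least two in $\C^M$, the hypersurface $\Delta$ is smooth and transverse to $X$. Near a point of $\Delta\setminus\Delta'$, choose coordinates in which $X=\partial/\partial t$ and $\Delta=\{t=0\}$. The coefficients of each branch of $\omega$ do not depend on $t$, so the branch extends across $\Delta$.

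Since $\C^M\setminus\Delta'$ is simply connected, $\omega$ is single valued there, and it extends to $\C^M$ by Hartogs' theorem. An entire algebraic function is a polynomial. Hence $\omega=d\Theta$ for a nonconstant polynomial $\Theta$. The level sets of $\Theta$ are invariant under $X$, contrary to Lemma 2. $\triangle$\\

\emph{\textbf{Theorem 4.} Let $f$ be strongly minimal with $n\ge2$, let $z$ be unmeasured, and let $x$ be a bounded solution that does not converge to an equilibrium. Then every elementary observer has $\varepsilon(T)>0$ for all sufficiently small $T$. Moreover, for all $T>0$ outside a null set, every elementary observer has $\varepsilon(T)>0$. The exceptional set is countable if $x$ has a nonconstant periodic limit solution.}\\

\textbf{Proof:} Let $r$ be the generic rank of $h$, and put $N=\nu+1$. Let $\bar S$ be the closure of the set of windows $(y_j,\hat z_j)_{0\le j<N}$ that the observer produces from any state and any $y_j\in h(\R^n)$. By (F1),
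\[
\dim\bar S\le\nu+Nr<N(r+1).
\]
Since $(h,g)$ has generic rank $r+1$, the elementary set
\begin{equation}\label{E}
E\triangleq\big\{(x_0,\dots,x_{N-1})\in(\R^n)^N:\ (h(x_j),g(x_j))_{0\le j<N}\in\bar S\big\}
\end{equation}
has empty interior.

Take a nonconstant limit solution $\xi$, as in Corollary 1, periodic if possible. Suppose $s\in\Sigma_T$ and $W(s,T)\notin E$. Then a subsequence of true windows converges to a point at positive distance from $\bar S$. All estimated windows lie in $\bar S$, whatever $\eta_0$ is. Hence $\varepsilon(T)>0$.

For each integer $m\ge1$, the set $W^{-1}(E)\cap([0,1]\times[0,m])$ is definable in $\R_{\rm an,exp}$. It has empty interior by Lemma 3. By (F1), its slices are finite and of bounded cardinality, except for finitely many $T$. On the other hand, $\Sigma_T\cap[0,1]$ has at least $\lfloor1/T\rfloor$ points. This proves the first claim. The others follow from Lemma 1 and the reduction to countably many observers. $\triangle$\\

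Inputs can take the place of a self-sustained oscillation. Consider a polynomial plant $\dot x=f(x,u)$ under zero-order hold, and let $G$ and $H$ also depend on $u_k$.\\

\emph{\textbf{Corollary 2.} Let $n\ge2$ and $f(0,0)=0$. Suppose that the linearization at the origin is controllable, $f(\cdot,0)$ is strongly minimal, and $z$ is unmeasured. For all but countably many $T>0$, and every $\theta>0$, there is an input such that the solution from $x(0)=0$ satisfies $\|x(t)\|\le\theta$ and $\|u_k\|\le\theta$ throughout, and no elementary observer achieves $\hat z_k-z_k\to0$ along it.}\\

\textbf{Proof:} For a given observer, define $E$ by (\ref{E}) with zero inputs. Let $\phi_t$ be the flow of $f(\cdot,0)$. For each $m\ge1$, take a closed ball about the origin on which $\phi_t$ exists for $0\le t\le Nm$. Consider the pairs $(a,T)$, with $a$ in this ball and $0\le T\le m$, for which
\[
(a,\phi_Ta,\dots,\phi_{(N-1)T}a)\in E .
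\]
They form a definable set, which has empty interior by Lemma 3. By (F1), for all but finitely many $T\le m$ there are states $a$ arbitrarily near the origin whose window is outside $E$.

Discard these exceptional $T$ for every $m$ and for each of the countably many observers. Also discard the countably many $T$ at which the sampled linearization is uncontrollable. For any remaining $T$, the implicit function theorem gives an arbitrarily small excursion that steers $0$ to such a state $a$, applies $N$ zero inputs, and steers back to $0$. Choose one excursion for each observer, and concatenate them so that each occurs infinitely often. Every observer then meets, infinitely often, a fixed true window at positive distance from its set $\bar S$. $\triangle$\\

\emph{\textbf{Example:}} Consider two planar oscillators, each with its first coordinate measured and its second to be estimated. The first is
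\[
\dot x_1=-x_2+x_1R(x),\qquad\dot x_2=x_1+x_2R(x),
\]
where $R$ is a polynomial for which there is a nonconstant periodic solution. The ratio $c=x_2/x_1=\tan(t+t_0)$ has an exact model, and $z=cy$. By Theorem 2(iii), the floor on this solution can be made zero for all small $T$. The radial equation never has to be solved, because the measurement supplies the missing information.

The second is the van der Pol oscillator (\ref{vdp}) with $\mu>0$. Every nonzero solution approaches its limit cycle. Along each such solution, for all but countably many $T$, no elementary observer of any order estimates the second coordinate asymptotically. The same holds for the velocity $w-F(x)$. Some sampling periods must be excluded: if $T$ is a rational multiple of the period, the samples on the cycle repeat and can be stored.

\subsection{Higher Order Approximate Models}

Truncating (\ref{shift}) gives the Euler model and the higher-order models discussed in \cite{AM}. An observer formed from any of them with linear output injection is algebraic, whatever rule determines its gain from $T$. Under the hypotheses of Corollary 1, its error is therefore at least $\kappa T^q$ for some finite $q$.

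No single exponent serves for all observers. To estimate the velocity in (\ref{vdp}), one can differentiate the polynomial that interpolates the last $m+1$ position samples. This is an algebraic observer with $\varepsilon(T)=O(T^m)$. Higher-order designs can thus reach every finite order of accuracy, but no algebraic design of fixed size does better than all powers of $T$.

\section{Conclusion}

For polynomial plants along bounded recurrent motions, a finite-dimensional semialgebraic observer can converge at arbitrarily small sampling periods only for signals that are algebraic in the current measurement and in signals with exact models. Generic polynomial plants of dimension and degree at least two, the van der Pol oscillator and the Lorenz attractor have no nonconstant signals with exact models. On the motions specified in Corollary 1, practical convergence is therefore the most that these observers can achieve for unmeasured signals. For strongly minimal plants the obstruction extends to elementary observers and to held inputs.

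The exponent $q$ produced by the proof is not claimed to be sharp. The results do not cover observers whose memory or number of operations per sample grows without bound. Finding the best exponent for a given observer size, and extending Theorem 2 to elementary observers of arbitrary polynomial plants, remain open.

\end{document}
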